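# The optimism of a whole ensemble of boosted stumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Lunde, Kleppe and Skaug express the optimism of one greedy split through the expected maximum of a Cox–Ingersoll–Ross (CIR) process. Their stopping rule charges this amount, times the learning rate, for every tree. This article determines the optimism of the whole ensemble, for stumps, squared error and Gaussian responses unrelated to the features.

Let $t=K\delta$ for $K$ stumps with learning rate $\delta$. On every design, the optimism is within universal constants of the value of one convex program, and it is bounded through the Laplace transform of the CIR maximum. For one continuous feature, $\delta\le1/2$ and $\log n\ll t\ll n^2$, the degrees of freedom are $\frac{2\pi}{3}\sqrt{t\log(n/\sqrt t)}$, with relative error $O(\sqrt\delta)+o(1)$.

The Laplace transform also yields a stopping rule. Assume Gaussian noise of known variance, $\delta\le1/2$, and a fixed number of features, one of them continuous. For every regression function, the risk of this rule is then within a constant factor of that of the best iterate, up to a term of order $(\log n)/n$.

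## 1 Introduction

An information criterion for boosting needs the optimism of the fit, that is, its test loss minus its training loss. Lunde, Kleppe and Skaug (2020), hereafter LKS, compute it for a single greedy split on uninformative features. They apply the answer afresh at each iteration. Later trees, however, search noise that earlier trees have already partly removed. This raises the question of what the optimism of $K$ trees is, and whether the CIR process still describes it.

The answer is known when the base learner is a fixed linear smoother (Bühlmann and Yu, 2003). For greedy learners, Bühlmann and Hothorn (2007) use the trace of the boosting operator, which ignores the search, as Hastie points out in the discussion of that paper. With one feature and infinitesimal steps, boosted stumps follow a lasso path (Hastie et al., 2007). Its degrees of freedom at a fixed penalty equal the expected number of knots (Zou et al., 2007), but this does not say how they grow with $K$. Recent high-dimensional analyses treat the continuous-time flow under isotropic designs (Su et al., 2026) and fixed numbers of componentwise steps (arXiv:2612.10720). I know of no earlier result giving the order of the optimism of a long run of greedy stumps.

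There is a similar gap for stopping rules. Guarantees exist for linear iterations (Blanchard et al., 2018), kernel boosting (Wei et al., 2019), orthogonal matching pursuit under sparsity (Stankewitz, 2024) and the flow just mentioned. Hines and Hines (2026) stop by a score test. The guarantee given here concerns the actual greedy iterates at a fixed learning rate, and assumes nothing about the regression function.

Section 2 fixes notation. Section 3 states the results on optimism and derives the stopping rule. Section 4 compares it with the rule of LKS, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Gradient boosting with stumps

There are $n\ge3$ observations and $m$ nonconstant features. The responses are independent Gaussian variables with variance one. Boosting starts from the sample mean, so all vectors are centred. Write $y=\theta+\varepsilon$, where $\theta$ is the centred regression function at the design points and $\varepsilon$ is standard Gaussian on the space of centred vectors.

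A split on feature $j$ that sends $k$ observations to the left corresponds to the unit vector
$$a_{jk}=\frac{\mathbf 1_{\rm left}-k/n}{w_k},\qquad w_k^2=\frac{k(n-k)}n .$$
Let $\mathcal A$ be the set of these vectors, and put
$$\|r\|_*=\max_{a\in\mathcal A}|\langle a,r\rangle|,\qquad \|f\|_1=\min\Big\{\sum_a|\beta_a| : f=\sum_a\beta_aa\Big\}.$$
The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_{*,j}$ is the maximum over feature $j$ alone.

Start from $f_0=0$ and fix $\delta\in(0,1]$. At step $k$, let $r_k=y-f_k$, choose any $a$ attaining $\lambda_k=\|r_k\|_*$, and set
$$f_{k+1}=f_k+\delta\langle a,r_k\rangle a. \tag{1}$$
Between steps $k$ and $l$ the residual sum of squares falls by
$$\mathcal R_{k,l}=\|r_k\|^2-\|r_l\|^2=\delta(2-\delta)\sum_{i=k}^{l-1}\lambda_i^2. \tag{2}$$

Write $\mathcal R_K=\mathcal R_{0,K}$ and $t=K\delta$. The letters $c$ and $C$ denote positive universal constants, and $C_m$ depends only on $m$. Their values may change from line to line.

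## 3 Information theoretic approach to the ensemble

### 3.1 Model selection problem

Test loss is measured on fresh responses at the same design points. Suppose that $\theta=0$, the hypothesis under which LKS calibrate their criterion. Relative to the constant model, $K$ stumps lower the training sum of squares by $\mathcal R_K$ and raise the expected test sum of squares by $\|f_K\|^2$. These add up to $2\langle\varepsilon,f_K\rangle$. The expected optimism of the average loss is therefore $2(1+\mathrm{df}_K)/n$, where
$$\mathrm{df}_K=E\langle\varepsilon,f_K\rangle .$$

For each feature, the variables $\langle a_{jk},\varepsilon\rangle^2$ have the law of the stationary CIR process
$$dS=2(1-S)\,d\tau+2\sqrt{2S}\,dW,$$
observed at the times $\tau_k=\frac12\log\frac k{n-k}$ of that feature's splits. LKS form the product
$$F(z)=\prod_{j=1}^mP\big(\|\varepsilon\|_{*,j}^2\le z\big)$$
and its mean $M=\int z\,dF(z)$. I omit their numerical truncation of the times, which is inactive for $n\le10^7$. In the present units they continue boosting while
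$$\mathcal R_{k,k+1}>2\delta\hat\sigma_k^2M,\qquad \hat\sigma_k^2=\|r_k\|^2/n. \tag{3}$$
Summed over $K$ trees, this charges $tM$ degrees of freedom.

### 3.2 Reducing the ensemble to a convex program

Define
$$\Phi_t(y)=\min_\rho\big\{\|y-\rho\|^2+t\|\rho\|_*^2\big\}. \tag{4}$$
This is nondecreasing and concave in $t$. Its square root is a seminorm in $y$, bounded by $\|y\|$. In dual form it is an offset complexity in the sense of Liang et al. (2015).

**Theorem 1.** *For every design, every $y$, every $\delta\in(0,1]$ and every $K\ge1$,*
$$\tfrac14\Phi_t(y)\le\mathcal R_K\le\mathcal R_K+\|f_K\|^2\le4\Phi_{t/(2-\delta)}(y). \tag{5}$$
*In particular, if $\theta=0$ then $\frac18E\Phi_t(\varepsilon)\le\mathrm{df}_K\le2E\Phi_t(\varepsilon)$.*

Up to constants, then, the optimism depends on $K$ and $\delta$ only through their product. Applying (5) to the iteration restarted at $r_k$ also gives
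$$\|f_l-f_k\|^2\le15\,\mathcal R_{k,l},\qquad k\le l. \tag{6}$$
The fit cannot move far unless the training loss falls.

The theorem draws on the view of boosting as subgradient descent on $\|r\|_*$ (Freund et al., 2017). It is analogous to the comparison between a monotone flow and its resolvent (Brézis, 1973).

### 3.3 Optimism from the lower tail of the CIR maximum

For the ensemble, the role of $tM$ is taken by
$$d(t)=-2\log\int_0^\infty e^{-tz/2}\,dF(z). \tag{7}$$
This function is increasing, concave and unbounded, with $d(0)=0$ and $d'(0)=M$. The charge of LKS is thus its tangent at the origin. Put
$$q(t)=\sqrt{t\log(e+n^2/t)} .$$

**Theorem 2.** *Let $\theta=0$ and $\delta\in(0,1]$. For every design,*
$$E\Phi_t(\varepsilon)\le d(t),\qquad \mathrm{df}_K\le2\,d\Big(\frac t{2-\delta}\Big), \tag{8}$$
*and*
$$d(t)\le\min\big\{tM,\ C\sqrt{mt\log n},\ Cm\,q(t)\big\}. \tag{9}$$
*If some feature takes $n$ distinct values, then also*
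$$E\Phi_t(\varepsilon)\ge c\,q(t)\qquad\text{for }\log n\le t\le n^2. \tag{10}$$

The features need not be independent: the product defining $F$ always errs on the conservative side. Under the conditions of (10) and for fixed $m$, both $\mathrm{df}_K$ and $d(t)$ have order $q(t)$.

### 3.4 Optimism over continuous features

The leading constants can also be found. In the next theorem $m$, $K$ and $\delta$ may depend on $n$, and the constant in $O(\sqrt\delta)$ is universal.

**Theorem 3.** *Let $\theta=0$ and $n\to\infty$, and let each feature take $n$ distinct values. Suppose either that $m=1$, or that the features order the sample by independent uniform permutations, independent of $\varepsilon$, and $m^2(t+\log n)\log n=o(n)$.*

*(a) If $\delta\le1$ and $1\le t=o(m\log n)$, then*
$$1-\frac\delta2-o(1)\ \le\ \frac{\mathrm{df}_K}{2t\log(m\log n/t)}\ \le\ \frac1{1-\delta/2}+o(1).$$

*(b) Let $\delta\le1/2$, $m\log n=o(t)$ and $t=o(n^2)$, and put $L=\log(n\sqrt{m/t})$. Then*
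$$\mathcal R_K=\big(\pi+O(\sqrt\delta)+o_P(1)\big)\sqrt{mtL},\qquad
\|f_K\|^2=\Big(\frac\pi3+O(\sqrt\delta)+o_P(1)\Big)\sqrt{mtL},$$
*and*
$$\mathrm{df}_K=\Big(\frac{2\pi}3+O(\sqrt\delta)+o(1)\Big)\sqrt{mtL}. \tag{11}$$

For continuous features $M\sim2\log(m\log n)$. Hence, as $\delta\to0$ in case (a), the ratio of the true degrees of freedom to the charge $tM$ is
$$1-\frac{\log t}{\log(m\log n)}+o(1).$$
In case (b) this ratio tends to zero, and the degrees of freedom grow only like the square root of the number of trees.

LKS observe that, for one split, training loss and test loss move by equal amounts in opposite directions. By (b) this symmetry does not last. In a long run with small steps, the training loss falls three times as much as the test loss rises.

The proof of (b) shows that boosting stays close to a taut string, the total variation estimator of Mammen and van de Geer (1997). The string runs through a tube of half-width $\lambda w_k$ around the partial sums of the noise. The factor $\pi$ comes from its energy.

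### 3.5 Application to early stopping

Rule (3) asks whether one more tree is worth its optimism. With (7) available, the same question can be asked of any number of further trees.

> **Algorithm 1. Boosting with look-ahead stopping.**
>
> 1. Run (1) for $K_{\max}$ steps and record the training losses.
> 2. Let $\hat K$ be the smallest $k\le K_{\max}$ such that
> $$\mathcal R_{k,l}\le6\,d\big((l-k)\delta\big)\quad\text{for all }l\text{ with }k<l\le K_{\max}. \tag{12}$$
> 3. Return the sample mean plus $f_{\hat K}$.

Let $\mathcal L_k=\|f_k-\theta\|^2$. The penalty is calibrated at $\theta=0$, but the guarantee holds for all $\theta$.

**Theorem 4.** *Let $\theta$, the design and $K_{\max}$ be arbitrary.*

*(a) For every $\delta\in(0,1]$,*
$$\mathcal L_{\hat K}\le C\min_{k\le K_{\max}}\{\mathcal L_k+d(k\delta)\}+CZ,$$
*where $Z\ge0$ and $EZ\le C$.*

*(b) If $\delta\le1/2$ and some feature takes $n$ distinct values, then*
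$$E\mathcal L_{\hat K}\le C_m\Big(E\min_{k\le K_{\max}}\mathcal L_k+\log n\Big).$$

Comparing an estimator with all later ones is the principle of Lepski (1990). Inequality (6) allows the comparison to be made from training losses alone. The proof does not require $d$ to bound the optimism when $\theta\ne0$.

### 3.6 Implementation

Algorithm 1 uses one boosting run and no validation data, but the run must continue beyond $\hat K$. For noise variance $\sigma^2$, the penalty is multiplied by $\sigma^2$. The constant 6 has not been optimized.

The function $d$ depends only on $F$, which LKS already approximate. For large $t$ it is governed by the lower tail of $F$, where their Gumbel approximation is not justified.

## 4 Comparison with the one-step criterion

Looking ahead can matter even for a bounded signal in one dimension. Take one feature with distinct values. Let $\theta$ be a square wave with values $\pm1$ and half-period $\lfloor\sqrt n\rfloor$. It has as many whole periods as fit in the middle third of the sample, and it is zero elsewhere.

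**Proposition 5.** *Fix $\delta\in(0,1]$. For this signal, rule (3) adds no tree with probability tending to one, so its average squared error tends to $1/3$. If $K_{\max}\delta\ge n^{3/2}$, Algorithm 1 satisfies $\mathcal L_{\hat K}/n=O_P(n^{-1/30})$.*

The exponent is not claimed to be sharp. The first assertion also applies to the full algorithm of LKS, because its stopping rule examines only the root split.

## 5 Discussion

The first stump and the whole ensemble are both described by the CIR maximum. Its mean gives the optimism of the first stump. Its Laplace transform bounds the optimism of the ensemble and supplies a stopping rule.

The results are limited to stumps, squared error, Gaussian noise and test loss at the design points. The stopping rule assumes a known variance and has not been tested numerically. Theorem 1 holds for any compact set of unit vectors that is searched exactly. Its lower bound does not cover deeper trees grown greedily, and their ensemble optimism remains open. I have also not determined whether the $O(\sqrt\delta)$ term in (11) reflects a real dependence of the constant on $\delta$.

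# Appendix

Four Gaussian facts are used.

- **Concentration.** If $G$ is a 1-Lipschitz function of $\varepsilon$, then $\operatorname{Var}G\le1$ and $P(\pm(G-EG)>u)\le e^{-u^2/2}$.
- **Royen (2014).** Under a centred Gaussian law, $P(A\cap B)\ge P(A)P(B)$ for symmetric convex sets $A$ and $B$.
- **Talagrand (1996).** A vector $\rho$ with density $p$ relative to the law of $\varepsilon$ can be coupled with $\varepsilon$ so that $E\|\varepsilon-\rho\|^2\le2E\log p(\rho)$.
- **Anderson (1955).** Adding an independent vector to a centred Gaussian vector cannot increase the probability of a symmetric convex set.

## A Derivation of Equations (5), (8) and (9)

### A.1 Proof of Theorem 1

Put $s=t/(2-\delta)$. By (2) and the Cauchy–Schwarz inequality,
$$\|f_K\|_1^2\le\Big(\delta\sum_{k<K}\lambda_k\Big)^2\le s\mathcal R_K .$$
If $\rho$ attains $\Phi_s(y)$, then
$$\langle y,f_K\rangle\le\|y-\rho\|\,\|f_K\|+\|\rho\|_*\|f_K\|_1\le\sqrt{\Phi_s(y)}\,\sqrt{\|f_K\|^2+\mathcal R_K}.$$
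The left side equals $\frac12(\|f_K\|^2+\mathcal R_K)$, which gives the upper bound.

For the lower bound, choose $k<K$ with $\lambda_k$ smallest. By (2), $t\lambda_k^2\le\mathcal R_K$, and
$$\|f_k\|^2=\mathcal R_k-2\langle f_k,r_k\rangle\le\mathcal R_K+2\delta\lambda_k\sum_{i<k}\lambda_i\le3\mathcal R_K .$$
Taking $\rho=r_k$ in (4) gives $\Phi_t(y)\le4\mathcal R_K$. ∎

### A.2 The Laplace transform

Let $\rho$ have density proportional to $e^{-t\|\cdot\|_*^2/2}$ relative to the law of $\varepsilon$. Under Talagrand's coupling,
$$E\Phi_t(\varepsilon)\le E\|\varepsilon-\rho\|^2+tE\|\rho\|_*^2\le-2\log Ee^{-t\|\varepsilon\|_*^2/2}.$$
Royen's inequality gives $P(\|\varepsilon\|_*^2\le z)\ge F(z)$, so the right side is at most $d(t)$. With (5), this proves (8).

### A.3 The lower tail

For every feature and every $\mu>0$,
$$-\log P(\|\varepsilon\|_{*,j}\le\mu)\le C\mu^{-2}\log\big(e+n\min(\mu^2,1)\big). \tag{13}$$

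Ties only remove constraints, so assume there are none. The partial sums of $\varepsilon$ form a Gaussian bridge, and $w_k^2\ge k/2$ for $k\le n/2$. By Royen's inequality, symmetry and Anderson's inequality, the probability in (13) is at least the square of
$$P\big(|W_k|\le\mu\sqrt{k/2}\ \text{ for all integers }1\le k\le n/2\big),$$
where $W$ is a Brownian motion.

Let $k_0=\lfloor\mu^{-2}\rfloor$. For $k\le k_0$, the $k$th constraint has conditional probability at least $c\mu\sqrt k$ given the earlier ones. The product of these bounds is at least $e^{-Ck_0}$.

The other indices are covered by at most $C\log(e+n\min(\mu^2,1))$ blocks $[b,2b]$. The constraints in one block hold with probability at least
$$P\Big(\sup_{[0,1]}|W|\le\mu/2\Big)\ge e^{-C/\mu^2}.$$
Royen's inequality combines these bounds into (13).

By (7), for every $\mu>0$,
$$d(t)\le t\mu^2-2\log F(\mu^2). \tag{14}$$
Insert (13) and take $\mu^4=m\log n/t$ or $\mu^2=q(t)/t$. This gives the last two bounds in (9). The first follows from concavity.

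## B The taut string in the CIR tube

In this section there is one feature, with distinct values, and the observations are sorted by it. For centred $f$ we then have $\|f\|_1=\sum_kw_k|f(k+1)-f(k)|$. Let $\hat f_\lambda$ attain
$$D(\lambda)=\max_f\big\{2\langle\varepsilon,f\rangle-\|f\|^2-2\lambda\|f\|_1\big\},$$
and put $V(\lambda)=\|\hat f_\lambda\|_1$.

This is a lasso with linearly independent columns $a_k$, and it has the following standard properties.

- The residual $\varepsilon-\hat f_\lambda$ is the projection of $\varepsilon$ on $\{\|\rho\|_*\le\lambda\}$, and $D(\lambda)=\|\hat f_\lambda\|^2$. Thus $\sqrt{D(\lambda)}$ is 1-Lipschitz in $\varepsilon$.
- The function $D$ is convex, with $D'=-2V$.
- The coefficients are continuous and piecewise linear in $\lambda$. An active coefficient with sign $s_k$ satisfies $\langle a_k,\varepsilon-\hat f_\lambda\rangle=\lambda s_k$.

Apply Talagrand's inequality to the law of $\varepsilon$ conditioned on $\|\varepsilon\|_*\le\lambda$. With (13), this gives
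$$ED(\lambda)\le C\lambda^{-2}\log n. \tag{15}$$

### B.1 The path is monotone

The monotonicity in the next lemma is due to Hastie et al. (2007).

**Lemma 6.** *On each linear piece of the path, $-\partial_\lambda\hat f_\lambda=\sum_k\gamma_ks_ka_k$, where the sum is over active $k$ and $\gamma_k\ge0$. Moreover,*
$$\sum_k\gamma_k=|V'|=\|\partial_\lambda\hat f_\lambda\|^2,$$
*and this is positive when some coefficient is active.*

*Proof.* Put $v=-\partial_\lambda\hat f_\lambda$. Then $\langle a_k,v\rangle=s_k$ for active $k$. The partial sums of $v$ therefore equal $s_kw_k$ at active $k$, vanish at $0$ and $n$, and are linear in between. The coefficient of $a_k$ in $v$ is $w_k$ times the drop in slope at $k$.

If $s_k=1$, concavity of $w$ puts $w_k$ above the chord through the two neighbouring values, so the drop is nonnegative. The case $s_k=-1$ is symmetric. Finally, $\|v\|^2=\sum_k\gamma_ks_k\langle a_k,v\rangle=\sum_k\gamma_k$, and $v\neq0$ if some $k$ is active. ∎

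### B.2 The energy of the string

Lifshits and Setterqvist (2015) proved that a taut string in a tube of constant width has a limiting energy per unit time. I recall that its exact value has since been found by Lifshits and Podchishchailov, and I claim no novelty for that constant. The computation below uses upward truncated variation, whose growth rate appears in Łochowski and Miłoś (2013).

**Lemma 7.** *If $\lambda\to0$ and $n\lambda^2\to\infty$, then*
$$ED(\lambda)\sim\frac{\pi^2}{12\lambda^2}\log(n\lambda^2).$$

*Proof.* **Constant width.** For independent standard normal $\xi_1,\dots,\xi_N$, let
$$H^0(N,r)=\max_g\Big\{\sum_{i=1}^N(2\xi_ig_i-g_i^2)-2r\sum_{i=0}^N|g_{i+1}-g_i|\Big\},\qquad g_0=g_{N+1}=0 .$$
Let $H^1(N,r)$ be the same maximum without the two boundary penalties. For $x>0$ define
$$U^\pm(x)=\max_{I\subset\{1,\dots,N\}}\Big\{\sum_{i\in I}(\pm\xi_i-x)-2r\,\#I\Big\},$$
where $\#I$ is the number of maximal intervals in $I$. We claim that
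$$H^0=2\int_0^\infty\big(U^+(x)+U^-(x)\big)\,dx. \tag{16}$$

Writing the objective as an integral over the level sets $\{\pm g>x\}$ gives "$\le$". For the converse, let $\hat g$ be the maximizer. Perturbing it by multiples of $\mathbf 1_I$ gives $|\sum_{i\in I}(\xi_i-\hat g_i)|\le2r\,\#I$. Hence $U^\pm(x)\le\sum_i(\pm\hat g_i-x)_+$, and the right side of (16) is at most $\|\hat g\|^2$. Optimality under rescaling of $\hat g$ gives $\|\hat g\|^2=H^0$, proving (16).

Embed the partial sums of $\xi$ in $W$. Let $U(x)\ge U^+(x)$ be the corresponding supremum over finite unions of intervals in $[0,N]$ with real endpoints. Let
$$Y_u=W_u-xu+\ell^0_u-\ell^1_u$$
be the process started at $0$ and reflected at $0$ and $2r$, with regulators $\ell^0$ and $\ell^1$.

An interval $[a,b]$ contributes at most $\ell^1_b-\ell^1_a$ to $U(x)$. Equality holds if it runs from the start of an excursion of $Y$ from $0$ to that excursion's last visit to $2r$ up to time $N$. Such intervals carry all the increase of $\ell^1$, so $U(x)=\ell^1_N$.

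Itô's formula for $Y$ and $e^{2xY}$ gives
$$(e^{4xr}-1)E\ell^1_N=xN-E\Big[\frac{e^{2xY_N}-1}{2x}-Y_N\Big].$$
The bracket lies between $0$ and $(e^{4xr}-1)/(2x)$, so
$$\frac{xN}{e^{4xr}-1}-\frac1{2x}\le EU(x)\le\frac{xN}{e^{4xr}-1}. \tag{17}$$
By (16),
$$EH^0\le4N\int_0^\infty\frac{x\,dx}{e^{4xr}-1}=\frac{\pi^2N}{24r^2}.$$

For a matching lower bound, fix $T$, take $N=\lfloor Tr^2\rfloor$ and let $r\to\infty$. After Brownian scaling, the permitted endpoints become dense in $[0,T]$. Fatou's lemma and (17) give
$$\liminf EH^0\ge4\int_0^\infty\Big(\frac{xT}{e^{4x}-1}-\frac1{2x}\Big)_+dx .$$
Divided by $T$, the right side tends to $\pi^2/24$ as $T\to\infty$. Also, $EH^0$ is nonnegative and superadditive in $N$. Hence
$$EH^0(N,r)\sim\frac{\pi^2N}{24r^2}\qquad\text{as }r\to\infty\text{ and }N/r^2\to\infty. \tag{18}$$

Removing the boundary penalties increases $U^+(x)$ by at most $2r$. The increase is also at most the sum of three terms: $(\sup_{u\le N}(W_u-xu)-r)_+$, its analogue from the right end, and $(W_N-xN)_+$. Each of the first two has mean at most $e^{-2xr}/(2x)$. The mean of the third has integral $1/4$ over $x>0$. Since $\int_0^\infty\min(2r,e^{-2xr}/x)\,dx\le C$, the level-set bound gives $EH^0\le EH^1\le EH^0+C$. Thus (18) holds for $H^1$ too.

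**Variable width.** Replacing $\varepsilon$ by uncentred noise $\xi$, and allowing uncentred $f$, increases $ED$ by one. Fix a small $\gamma>0$ and let $\omega=\sqrt{\log(n\lambda^2)}$. Cut $[\omega/\lambda^2,n/2]$ into blocks whose endpoint ratios lie between $1+\gamma$ and $1+3\gamma$. Cut the right half symmetrically.

On each block, $r=\lambda w_k$ varies by a factor $1+O(\gamma)$. The conditions of (18) hold uniformly over the blocks.

For an upper bound, drop the penalties between blocks. Use $H^1$ with the smallest width on each block, and $\sum\xi_i^2$ on the two end pieces. For a lower bound, concatenate the maximizers of $H^0$ with the largest widths, and use zero on the end pieces. These bounds give
$$ED(\lambda)=\big(1+O(\gamma)+o(1)\big)\frac{\pi^2}{24\lambda^2}\sum_kw_k^{-2}+O(\omega/\lambda^2),$$
where the sum runs over the indices in the blocks. Since $w_k^{-2}=1/k+1/(n-k)$, the sum is asymptotic to $2\log(n\lambda^2)$. Let $\gamma\to0$. ∎

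### B.3 Proof of Equation (10)

Adding features increases $\Phi_t$, so it suffices to treat one feature. With $\mu^2=q(t)/t$, definition (4) gives
$$\Phi_t(\varepsilon)\ge\min\{D(\mu),q(t)\}.$$

Let $C_0$ be a large constant and suppose $C_0\log n\le t\le n^2/C_0$. Then $\mu$ is small and $n\mu^2$ is large, so Lemma 7 gives $ED(\mu)\ge cq(t)$. As $\operatorname{Var}\sqrt{D(\mu)}\le1$, this proves (10) in that range.

Concavity and monotonicity in $t$ extend the bound to $[\log n,n^2]$. For the finitely many $n$ for which the smaller range is empty, use $\Phi_t(\varepsilon)\ge\frac t{1+t}\langle a,\varepsilon\rangle^2$ for any $a\in\mathcal A$. Theorem 2 is now proved. ∎

## C Proof of Theorem 3

### C.1 Short runs

Let $N=m\log n$. Fix $\gamma\in(0,1)$ and put $\mu_\pm^2=2(1\pm\gamma)\log(N/t)$.

Cut the CIR time axes into $O(N)$ unit intervals. On each, the maximum of $\sqrt S$ has bounded mean. Concentration and Royen's inequality give
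$$-\log F(\mu_+^2)\le CNe^{-(\mu_+-C)^2/2}=o(t).$$
The upper bound in (a) follows from (8) and (14) on letting $\gamma\to0$. Together with (5), these inequalities also give
$$\max_{k\le K}\|f_k\|^2\le4\Phi_t(\varepsilon)=O_P(t\mu_+^2). \tag{19}$$

For the lower bound, consider the vectors $a_{jk}$ with $k=2^i\le n/2$. Their number is of order $N$. Within a feature, their inner products are at most $2^{-|i-i'|/2}$. Between features, an inner product has mean square $1/(n-1)$. Since $N^2=o(n)$, their Gram matrix has bounded operator norm with probability tending to one.

On such a design, the squared distance from $\varepsilon$ to $\{\|\rho\|_*\le\mu_-\}$ is at least
$$c\sum_a\big(|\langle a,\varepsilon\rangle|-\mu_-\big)_+^2,$$
where the sum is over these vectors. Its mean is at least $ct(N/t)^{\gamma/2}$, which is of larger order than $t\mu_+^2$. The distance itself has variance at most one.

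Comparison with (19) shows that, with probability tending to one, $\lambda_k>\mu_-$ for all $k\le K$. On that event,
$$\langle\varepsilon,f_K\rangle\ge\tfrac12\mathcal R_K\ge(1-\delta/2)\,t\mu_-^2 .$$
The left side is always nonnegative. Take expectations and let $\gamma\to0$. ∎

### C.2 Long runs

**A comparison path.** Let $\hat f_{j,\lambda}$, $D_j$ and $V_j$ be the objects of Appendix B, computed from $\varepsilon$ using feature $j$ alone. Now write $D=\sum_jD_j$ and $V=\sum_jV_j$, and define
$$T(\lambda)=\int_\lambda^\infty\frac{|V'(\mu)|}\mu\,d\mu,\qquad A=\frac{\pi^2mL}{12},\qquad \lambda_*^4=\frac{3A}{4t}.$$
The assumptions give $L\to\infty$, $\lambda_*\to0$ and $\log(n\lambda_*^2)\sim L$.

For fixed $x>0$, Lemma 7 and concentration give $\lambda_*^2D(x\lambda_*)/A\to x^{-2}$ in mean. Convexity and $D'=-2V$ then give $\lambda_*^3V(x\lambda_*)/A\to x^{-3}$ in probability. Both limits are locally uniform in $x$, by monotonicity. The tail of the integral defining $T$ is controlled by $T(\mu)\le V(\mu)/\mu$, so
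$$T(x\lambda_*)/t\to x^{-4}\quad\text{in probability}.$$

By Lemma 6, $T$ is strictly decreasing where it is positive. With probability tending to one, its inverse $\lambda(s)$ is therefore defined and piecewise smooth on $[0,t]$, and $\lambda(t)=\lambda_*(1+o_P(1))$. Since $A/\lambda_*^2=\frac\pi3\sqrt{mtL}$, we obtain
$$D(\lambda(t))=\Big(\frac\pi3+o_P(1)\Big)\sqrt{mtL}. \tag{20}$$
Integration by parts also gives
$$Q^2:=\int_0^t\lambda(s)^2ds=\lambda(t)V(\lambda(t))+\tfrac12D(\lambda(t))=\Big(\frac\pi2+o_P(1)\Big)\sqrt{mtL}. \tag{21}$$
Set $\tilde f(s)=\sum_j\hat f_{j,\lambda(s)}$ and $\tilde r=\varepsilon-\tilde f$.

**Interaction between features.** Define
$$\eta=\max_j\ \sup_{\lambda\ge\lambda_*/2}\Big\|\sum_{l\ne j}\hat f_{l,\lambda}\Big\|_{*,j}.$$
This is zero for $m=1$. We show that $\eta=o_P(\lambda_*)$ for $m\ge2$.

For a fixed centred vector $v$ in uniformly random order, the partial sums $B_k$ have variance $w_k^2\|v\|^2/(n-1)$, and $B_k/(n-k)$ is a martingale. Doob's inequality on dyadic blocks from each end gives
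$$E\|v\|_{*,j}^2\le C\|v\|^2\,\frac{\log n}n. \tag{22}$$

By Lemma 6, the Euclidean length of the path $\hat f_{l,\lambda}$ over $\lambda\in[\mu,2\mu]$ is at most $\sqrt{\mu V_l(\mu)}$. By convexity this is at most $\sqrt{D_l(\mu/2)}$. Sum over dyadic intervals and use (15). The length over $[\lambda_*/2,\infty)$ then has mean square at most $C\lambda_*^{-2}\log n$.

For $l\ne j$, this path is independent of the order given by feature $j$. Apply (22) to its derivative, and use Minkowski's inequality in $\lambda$ and $l$. Summing over $j$ gives
$$\frac{E\eta^2}{\lambda_*^2}\le\frac{Cm^3\log^2n}{n\lambda_*^4}\le\frac{Cm^2t\log n}n\to0 .$$
Here we used $L\ge\frac12\log n$, which holds because $t\le n$. As $Q^2\ge t\lambda(t)^2$, it follows that
$$\zeta:=\eta\sqrt t/Q=o_P(1).$$

**Comparison with boosting.** Work on the event that $\lambda(t)\ge\lambda_*/2$ and $\zeta\le1$. By Lemma 6, $\tilde f'(s)$ is a combination of signed active vectors, with nonnegative weights summing to $\lambda=\lambda(s)$. Hence
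$$\|\tilde f'\|_1\le\lambda,\qquad\langle\tilde f',\tilde r\rangle\ge\lambda(\lambda-\eta),\qquad\|\tilde r\|_*\le\lambda+\eta .$$

Interpolate the boosting iterates linearly, so that $f(k\delta)=f_k$. Put $r=\varepsilon-f$, and let $\nu(s)=\lambda_k$ on $[k\delta,(k+1)\delta)$. By (1),
$$\|f'\|_1\le\nu,\qquad\langle f',r\rangle\ge(1-\delta)\nu^2,\qquad\|r\|_*\le(1+\delta)\nu .$$
These six inequalities give
$$\frac12\frac d{ds}\|f-\tilde f\|^2=\langle f'-\tilde f',\tilde r-r\rangle\le-(\nu-\lambda)^2+(\nu+\lambda)(\eta+\delta\nu).$$

Let $x=\|\nu-\lambda\|_{L^2[0,t]}/Q$. Integration and the Cauchy–Schwarz inequality yield
$$\frac{\|f_K-\tilde f(t)\|^2}{2Q^2}+x^2\le(2+x)\big(\zeta+\delta(1+x)\big).$$
For $\delta\le1/2$ this first gives $x\le C$, and then bounds the left side by $C(\delta+\zeta)$. Consequently
$$\mathcal R_K=(2-\delta)\int_0^t\nu^2ds=2Q^2\big(1+O(\sqrt{\delta+\zeta})\big).$$

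The cross terms in $\|\tilde f(t)\|^2$ are at most $\eta V(\lambda(t))=\eta\int_0^t\lambda\,ds\le\zeta Q^2$ in absolute value. Therefore
$$\|f_K\|^2=D(\lambda(t))+O\big(Q^2\sqrt{\delta+\zeta}\big).$$
With (20) and (21), this proves the two statements in probability.

Finally, (5), (8) and concentration give
$$E\big(\mathcal R_K+\|f_K\|^2\big)^2\le C(1+d(t))^2\le CmtL .$$
The last step uses the third bound in (9) when $m=1$, and the second when $m\ge2$. Uniform integrability gives (11). ∎

## D Guarantees for the stopping rule

### D.1 Proof of Theorem 4(a)

Let $Z=\sup_{s>0}\big(\Phi_s(\varepsilon)-\frac98d(s)\big)_+$, and choose $s_i$ with $d(s_i)=i$. Then
$$Z\le\sum_{i\ge1}\Big(\Phi_{s_i}(\varepsilon)-\tfrac98(i-1)\Big)_+ .$$
By (8), $E\sqrt{\Phi_{s_i}(\varepsilon)}\le\sqrt i$. Concentration therefore gives $EZ\le C$.

For $k<l$ and $s=(l-k)\delta$, apply Theorem 1 to the iteration started at $r_k=\varepsilon+\theta-f_k$. This gives
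$$\mathcal R_{k,l}\le4\big(\sqrt{\Phi_s(\varepsilon)}+\sqrt{\mathcal L_k}\big)^2\le5d(s)+5Z+40\mathcal L_k. \tag{23}$$

Suppose $k<\hat K$. Some window starting at $k$ violates (12). If it ends before $\hat K$, append a violating window that starts at its endpoint, and continue. Since $d$ is subadditive, the result is an index $l\ge\hat K$ with $\mathcal R_{k,l}>6d(s)$.

Inequality (23) now gives $\mathcal R_{k,\hat K}\le\mathcal R_{k,l}\le6(5Z+40\mathcal L_k)$. By (6),
$$\mathcal L_{\hat K}\le C(\mathcal L_k+Z)\qquad\text{for }k\le\hat K. \tag{24}$$

If $k>\hat K$, then (6) and (12) give $\|f_k-f_{\hat K}\|^2\le90\,d(k\delta)$. This proves (a). ∎

### D.2 Proof of Theorem 4(b)

By (24), only iterates $K>\hat K$ remain to be considered. Put $J=K-\hat K$ and $s=J\delta$. Note that $q$ is increasing and $q(u)/\sqrt u$ is decreasing.

**The fit moves little after $\hat K$.** We claim that
$$\|f_K-f_{\hat K}\|^2\le C_m\,q(\min(s,n^2)). \tag{25}$$
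For $s\le n^2$ this follows from (6), (9) and (12).

Let $s>n^2$. The feature with distinct values gives $|\rho_i|\le\sqrt n\,\|\rho\|_*$ for every centred $\rho$. Hence $\|r\|^2\le2\Phi_{n^2}(r)$ for every centred $r$. Apply (5) and (12) to the first $\lceil n^2/\delta\rceil$ steps after $\hat K$. This gives
$$\mathcal R_{\hat K,K}\le\|r_{\hat K}\|^2\le48\,d(n^2+1)\le C_mq(n^2),$$
and (6) yields (25).

**A late iterate has fitted noise.** This step adapts the suffix argument of Shamir and Zhang (2013). Let $G_j=\mathcal R_{K-j,K}$. Use (5), the bound $\Phi_u(r)\le u\|r\|_*^2$ and (2) to get
$$G_j\le\frac{4j\delta}{2-\delta}\lambda_{K-j}^2=\frac{4j}{(2-\delta)^2}(G_j-G_{j-1}).$$
Since $\delta\le1/2$, it follows that $G_{j-1}\le\big(1-\frac9{16j}\big)G_j$. Hence $G_j\le2(j/J)^{9/16}G_J$ for $1\le j\le J$.

By (5) and (6),
$$\sqrt{\Phi_{j\delta}(r_K)}\le\sqrt{\Phi_{j\delta}(r_{K-j})}+\|r_K-r_{K-j}\|\le(2+\sqrt{15})\sqrt{G_j}.$$
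Also $G_J\le6d(s)\le C_mq(s)$. For $1\le u\le s$, round $u$ up to a multiple of $\delta$ to obtain
$$\Phi_u(r_K)\le C_m(u/s)^{9/16}q(s)\le C_m(u/s)^{1/16}q(u). \tag{26}$$

For a sufficiently small universal $c_1>0$, the variable
$$Z'=\sup_{\log n\le u\le n^2}\big(c_1q(u)-\Phi_u(\varepsilon)\big)_+$$
has bounded mean. This follows from (10) and lower-tail concentration, by summing over a grid of values of $u$ along which $q(u)$ doubles.

Choose $\alpha=\alpha_m\in(0,1)$ so that the right side of (26) is at most $c_1q(u)/4$ whenever $u\le\alpha s$. If $\alpha s\ge\log n$, take $u=\min(\alpha s,n^2)$. Then
$$c_1q(u)-Z'\le\Phi_u(\varepsilon)\le2\Phi_u(r_K)+2\mathcal L_K\le\tfrac12c_1q(u)+2\mathcal L_K .$$
If $\alpha s<\log n$, then $q(s)\le C_m\log n$. In both cases,
$$q(\min(s,n^2))\le C_m(\mathcal L_K+Z'+\log n).$$

Combining this with (24) and (25) gives
$$\mathcal L_{\hat K}\le C_m\Big(\min_{k\le K_{\max}}\mathcal L_k+Z+Z'+\log n\Big).$$
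Taking expectations proves (b). ∎

### D.3 Proof of Proposition 5

The signal satisfies $\|\theta\|^2\sim n/3$, $\|\theta\|_*\le C$ and $\|\theta\|_1\le Cn$. Since $M=E\|\varepsilon\|_*^2\to\infty$, concentration gives $\lambda_0^2/M\to1$ in probability. Also $\hat\sigma_0^2\to4/3$. Thus (3) fails at $k=0$ with probability tending to one.

For the second assertion we adapt an argument of DeVore and Temlyakov (1996). Let $t=n^{3/2}$, let $\rho$ attain $\Phi_t(\varepsilon)$, and put $\mu=\|\rho\|_*$. Define
$$u_k=\|r_k-\rho\|^2,\qquad b_k=\|\theta\|_1+\delta\sum_{i<k}\lambda_i\ \ge\ \|\theta-f_k\|_1 .$$
By (8) and (9), with probability tending to one we have $\|\varepsilon-\rho\|^2\le n^{0.8}$, $\mu\le n^{-0.35}$ and $u_0\le n$. Work on this event.

Let $R=n^{1/30}$, and suppose that $u_k\ge n/R$ for all $k\le\lceil t/\delta\rceil$. We show by induction that $u_k^6b_k\le u_0^6b_0$.

If this holds at $k$, then $b_k\le CnR^6$. For large $n$,
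$$u_k/2\le\langle\theta-f_k,r_k-\rho\rangle\le b_k(\lambda_k+\mu).$$
Since $\mu=o(R^{-7})$, this gives $\lambda_k\ge4\mu$ and $\lambda_k\ge u_k/(3b_k)\ge cR^{-7}$. With $x=\delta\lambda_k/b_k$,
$$u_{k+1}\le u_k-\delta(2-\delta)\lambda_k^2+2\delta\lambda_k\mu\le u_k-\tfrac12\delta\lambda_k^2\le u_k(1-x/6).$$
Also $b_{k+1}=b_k(1+x)$, which completes the induction.

Summing the decrements gives $n\ge ctR^{-14}=cn^{31/30}$, a contradiction for large $n$. Hence some $k\le\lceil t/\delta\rceil$ satisfies
$$\mathcal L_k\le2u_k+2\|\varepsilon-\rho\|^2\le3n^{29/30}.$$
For this $k$, (9) gives $d(k\delta)\le Cn^{3/4}\sqrt{\log n}$. Theorem 4(a) completes the proof. ∎
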